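# Slow Convergence of REINFORCE: An Iterated-Logarithm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case convergence rate of REINFORCE, with a tabular softmax policy and a constant learning rate, is determined for finite-horizon Markov decision processes (MDPs). For every MDP of horizon $H$ and every learning rate, the expected average suboptimality over $T$ episodes is shown to be at most an inverse power of the $(H-1)$-fold iterated logarithm of $T$. A deterministic chain with $H$ states and two actions converges this slowly. Its rate is found up to constant factors, and the power is an explicit Cramér exponent. The logarithmic regret known for bandits is therefore lost at $H=2$, for every learning rate. Lower bounds are also obtained for typical runs, for arbitrary bounded baselines and for decaying learning rates.

## 1 Introduction

Policy gradient methods are among the most widely used algorithms in reinforcement learning, and most of them descend from REINFORCE [15]. In its plainest form, the algorithm samples one episode and takes one gradient step of fixed size. It has no explicit mechanism for exploration, so it learns about an action only as often as the current policy chooses it.

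For softmax policies, several results suggest that this is enough. With exact gradients and an exploratory start distribution, the suboptimality decays like $1/T$ [11]. In bandits, the stochastic algorithm converges almost surely at every constant learning rate [12], and has logarithmic regret when the rate is small [3, 6]. Almost sure convergence at every constant learning rate has also been proved for finite-horizon MDPs [14]. That theorem is asymptotic, and leaves open the following question:

> *How fast does REINFORCE converge in an MDP, and does a small learning rate still give logarithmic regret?*

We answer both parts. A state can favour a wrong action for $n$ visits with a probability that is only polynomially small in $n$. Meanwhile its predecessor learns to avoid it, so these $n$ visits are spread over exponentially many episodes. The delay is exponentiated again at every earlier stage.

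### 1.1 Contribution

Write $L_0(x)=x$ and $L_{k+1}(x)=\max(1,\log L_k(x))$, and let $\exp_k$ denote the $k$-fold iterated exponential. We prove the following.

1. In every MDP of horizon $H$, at every constant learning rate, the regret is $O(T/L_{H-1}(T)^c)$ for some $c>0$ (Theorem 2). Optimal actions need not be unique. To our knowledge, no rate in expectation was previously known in this setting.
2. On a deterministic chain with $H\ge2$, the regret is of exact order $T/L_{H-1}(T)^{\vartheta}$, with $\vartheta$ explicit (Theorem 3). The number of logarithms in point 1 is therefore optimal.
3. At long horizons, typical runs are also slow. With probability $0.99$, learning can take a tower of $\lfloor H/3\rfloor$ exponentials, under any adaptive learning rates in $[0,1]$ (Theorem 4).
4. Neither a baseline in the reward range nor a polynomially decaying learning rate restores a polynomial rate (Theorem 5).

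### 1.2 The Model & Main Results

The finite state space is divided into layers $\mathcal S_1,\dots,\mathcal S_H$, and each state has at most $K$ actions. An episode starts from a fixed distribution on $\mathcal S_1$. At $s_h\in\mathcal S_h$ an action $a_h$ is chosen, and a reward and the next state are drawn from a law depending on $(s_h,a_h)$. Episodes that end early are padded with states having one action and no reward. Rewards are non-negative and total at most 1 from any state. Other bounds can be absorbed into the learning rate.

Episode $t=0,1,\dots$ uses the policy $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, with $\theta_0=0$. Let $G_h$ be the reward collected from stage $h$ onwards. After the episode, each visited state is updated by
$$\theta_{t+1}(s_h,a)=\theta_t(s_h,a)+\eta\,(G_h-b_{t,h})\big(\mathbf 1\{a=a_h\}-\pi_t(a|s_h)\big).\tag{1.1}$$
The *baseline* $b_{t,h}\in[0,1]$ may be any function of the history before $a_h$ is drawn. It is zero unless stated otherwise. The suboptimality and the regret are
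$$g_t:=V^*-V^{\pi_t},\qquad \mathrm{Reg}_T:=\mathbb E\sum_{t<T}g_t.$$

The *chain with exit rewards* $r_1,\dots,r_H\in[0,1)$ has states $1,\dots,H$ and starts at 1. At state $h$, the action *stop* pays $r_h$ and ends the episode. The action *continue* moves to $h+1$ without reward if $h<H$. At $H$ it pays 1, which we call a *success*.

Our two main results, stated precisely in Theorems 2 and 3, can be summarised as follows.

**Theorem 1.** *Let $\eta>0$ be arbitrary.*

a) *[Every MDP] There are $c,C>0$, depending on the MDP and $\eta$, such that $\mathrm{Reg}_T\le CT\,L_{H-1}(T)^{-c}$.*

b) *[The chain] Let $H\ge2$ and $1>r_1>\dots>r_H>0$. Let $\vartheta$ be the unique positive zero of*
$$\psi(\lambda):=e^{-2\eta\lambda}-1+2\eta\lambda r_H.\tag{1.2}$$
*Then $\mathbb Eg_T\asymp \mathrm{Reg}_T/T\asymp L_{H-1}(T)^{-\vartheta}$.*

Here is the heuristic for b). Let $x_h$ be the log-odds of continuing at state $h$. When $x_H$ is very negative, $e^{-\vartheta x_H}$ is nearly a martingale. Thus $x_H$ reaches $-\log n$ with probability about $n^{-\vartheta}$, and recovery then takes about $n$ visits.

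During this period, stopping looks best at every earlier state. A state that learns to stop passes on only about $\log N$ of its first $N$ visits. In $T$ episodes, state $H$ is therefore visited about $L_{H-1}(T)$ times, and this is the value of $n$ required.

**Main Difficulty of the Proof.** The upper bound must exclude anything slower. In a general MDP, a state faces action values that move with the policy and may be ordered incorrectly. It may also share successors with other states and have several optimal actions. Since $\eta$ is arbitrary, the value need not increase on average.

Lemma 3.1 constructs a potential for each state that handles these issues together. It decreases on average whenever the optimal actions lead to nearly optimal returns. At other times, its expected increase is at most proportional to *the probability of taking an optimal action*. Such an increase can therefore be charged to visits to poorly trained later states, and each layer costs only one exponential.

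### 1.3 Implications for Sample Complexity

On the chain, Theorem 3 shows that the time to reach a good policy has no finite moment of any positive order. For a small fixed accuracy, confidence $1-\delta$ requires $\exp_{H-1}(\Theta(\delta^{-1/\vartheta}))$ episodes as $\delta\to0$.

There is also a consequence for proof techniques. Gradient-domination bounds such as [11] involve inverse powers of $\inf_t\pi_t(a^*|s)$, where $a^*$ is optimal. For (1.1), every such power has infinite expectation on the two-state chain (Remark 4.3).

**Organisation of the Paper.** An example and a review of the literature complete this section. Section 2 fixes notation and proves two estimates for chains. Section 3 treats general MDPs, Section 4 the exact rate, and Section 5 typical runs. Section 6 covers baselines and decaying learning rates.

### 1.4 An Example of the Theorem

Take $H=2$, $r_1=3/4$ and $r_2=1/2$. The positive root of $e^{-\zeta}+\zeta/2=1$ is $\zeta\approx1.594$, so $\vartheta\approx0.797/\eta$ and
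$$\mathrm{Reg}_T\asymp T/(\log T)^{\vartheta}.$$
This MDP has two decision states, no noise, and action gaps of at least $1/4$. Reducing $\eta$ only raises the power of the logarithm. Adding a new first state with exit reward $7/8$ changes the regret to order $T/(\log\log T)^{\vartheta}$.

### 1.5 Literature Review and Discussion

*Gradient bandits.* For $H=1$, Baudry et al. [3] found a transition in $\eta$ between logarithmic and polynomial regret, caused by rare runs that neglect the best arm. Lattimore [9] and Jia and Ouyang [6] proved upper bounds for many arms and small learning rates. Our potential is built from logit differences and controls squared action probabilities, as does the one in [6]. We handle ties by aggregating the optimal logits, as in [9].

*Policy gradient in MDPs.* The closest result is the almost sure convergence theorem of Robertson et al. [14]. Theorem 2 makes this convergence quantitative, with an independent proof. Polynomial guarantees are known with exploratory start distributions and additional devices, such as log-barrier regularisation [16] or batch sizes and learning rates tuned to the target accuracy and confidence [7].

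*Lower bounds for exact gradients.* Exponentially small gradients on chains appear in [1]. Li et al. [10] proved a lower bound doubly exponential in the effective horizon, even with a uniform start distribution. Those results concern growing families of MDPs, whereas Theorem 3 concerns the rate in $T$ on one fixed MDP. Theorem 4 gives a larger dependence on the horizon than [10], but uses a single start state.

*Nested bandits.* Chains with decreasing exit rewards were used by Coquelin and Munos [4] to obtain tower lower bounds for tree search; see also [13]. Arora, Marinov and Mohri [2] showed that polynomial regret tails of one UCB algorithm can cause nearly linear regret in a second one placed above it. Our lower bounds establish related effects for gradient updates.

*Large deviations.* Lemma 4.1 combines a supermartingale at the Cramér exponent, an exponential tilt, and Khas'minskii's argument applied across scales. Gess and Heydecker [5] use this combination for loss spikes in SGD. We work at the critical exponent itself, in order to lose only constant factors. The change of measure in Theorem 5a is of the kind used by Lai and Robbins [8].

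*Scope.* We do not identify the best rate for each individual MDP. Our last-iterate upper bound assumes unique optimal actions, and all our lower bounds use a single start state.

## 2 Preliminaries

Constants $c,C>0$ may change from line to line. They depend on the MDP and the fixed parameters of the statement, including $\eta$, but never on time. We repeatedly use
$$e^y\le1+y+y^2\qquad(|y|\le1),\tag{2.1}$$
and Ville's inequality: a non-negative supermartingale with deterministic $M_0$ satisfies $\mathbb P(\sup_tM_t\ge v)\le M_0/v$.

Let $O(s)$ be the set of actions with $Q^*(s,a)=V^*(s)$. For a policy $\pi$, put $p(s)=\pi(O(s)|s)$ and $q(s)=1-p(s)$. Telescoping the Bellman equation gives, for $s\in\mathcal S_h$,
$$V^*(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{k\ge h}\big(V^*(s_k)-Q^*(s_k,a_k)\big)\le\mathbb E_s^\pi\sum_{k\ge h}q(s_k).\tag{2.2}$$

**Notation for chains.** Here we allow arbitrary initial logits, and learning rates $\eta_t\in[0,\eta]$ determined by the episodes before $t$. Write $p_h=1/(1+e^{-x_h})$ and $q_h=1-p_h$.

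Let $I_h(t)$ indicate that episode $t$ reaches $h$, and let $I_{H+1}(t)$ indicate a success. The weighted visit counts are
$$N_h(t):=\sum_{u<t}\eta_uI_h(u),\qquad N_1\ge\dots\ge N_{H+1}.$$
If $G(t)$ is the return of episode $t$, then (1.1) becomes
$$x_h(t+1)=x_h(t)+2\eta_tG(t)\big(I_{h+1}(t)-p_h(t)I_h(t)\big).\tag{2.3}$$

We realise the choices through independent uniform variables $\omega_{h,k}$: the $k$-th visit to $h$ continues if $\omega_{h,k}\le p_h$. Set $\mathcal G:=\sigma(\omega_{H,k}:k\ge1)$. Conditioning on $\mathcal G$ does not change the probability $p_h$ of continuing at a state $h<H$.

Suppose that $h<H$, $d_h>0$ and $r_j\le r_h-d_h$ for all $j>h$. Put $\tilde G=G-I_{H+1}$ and
$$Y_h(t):=\sum_{u<t}\eta_u\big[(I_{h+1}-p_hI_h)(2\tilde G+d_hI_{h+1})\big](u).$$
Then (2.3) implies
$$x_h(t)\le x_h(0)+Y_h(t)-d_h\sum_{u<t}\eta_uq_h(u)I_{h+1}(u)+2N_{H+1}(t).\tag{2.4}$$

**Lemma 2.1.** *For such $h$, the following hold both unconditionally and conditionally on $\mathcal G$.*

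i) *For $y>0$, we have $\mathbb P(\sup_tY_h(t)>y)\le\exp\big(-d_hy/(4\eta r_h^2)\big)$.*

ii) *Let $\tau$ be a bounded stopping time and $0<\alpha\le1/\eta$. If $p_h(t)\le Be^{-\alpha N_{h+1}(t)}$ for all $t<\tau$, then*
$$\alpha\,\mathbb EN_{h+1}(\tau)\le\log\big(1+2B\alpha\,\mathbb EN_h(\tau)\big).$$

*Proof.* Condition on the past and on episode $t$ reaching $h$. With probability $q_h$, the increment of $Y_h$ is $-2\eta_tp_hr_h$. With probability $p_h$, it lies in $[0,\eta_tq_h(2r_h-d_h)]$. Its mean is thus at most $-\eta_td_hp_hq_h$, and its second moment is at most $4\eta_t^2r_h^2p_hq_h$. By (2.1), $e^{\gamma Y_h}$ is a supermartingale for $\gamma=d_h/(4\eta r_h^2)$. This proves i).

Under the same conditioning, for $t<\tau$, the mean increment of $e^{\alpha N_{h+1}}$ is
$$p_he^{\alpha N_{h+1}}(e^{\alpha\eta_t}-1)\le2B\alpha\eta_t.$$
Hence $\mathbb Ee^{\alpha N_{h+1}(\tau)}\le1+2B\alpha\,\mathbb EN_h(\tau)$, and Jensen's inequality gives ii). ∎

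## 3 The Upper Bound for General MDPs

**Theorem 2.** *For every MDP of horizon $H$ and every $\eta>0$, there are $c,C>0$ such that, for every baseline and all $x,T\ge1$,*
$$\mathbb P\Big(\sum_{t\ge0}g_t^2>x\Big)\le C\,L_{H-1}(x)^{-c},\qquad \mathrm{Reg}_T\le CT\,L_{H-1}(T)^{-c}.$$
*If every state has a unique optimal action, then also $\mathbb Eg_T\le C\,L_{H-1}(T)^{-c}$.*

Let $2\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. If there is none, every policy is optimal and there is nothing to prove. Set
$$\kappa:=\min\Big(1,\frac{\Delta}{12K\eta}\Big),\quad M:=\max\Big(2\eta,\log\frac K{\Delta^2}\Big),\quad \varphi(y):=\int_{-\infty}^y\min\big(1,e^{\kappa(v+M)}\big)\,dv.$$

Fix a state $s$ and omit it from the notation. The index $j$ will range over its suboptimal actions. Define
$$y_j:=\theta_j-\frac1{|O|}\sum_{a\in O}\theta_a,\qquad \Phi_s:=\sum_j\varphi(y_j),\qquad w_j:=\varphi'(y_j),\qquad w:=\sum_jw_j.$$
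The geometric mean of $(\pi_a)_{a\in O}$ is at most $p$, so
$$\pi_j\le pe^{y_j}.\tag{3.1}$$
It follows that $w_j\ge\pi_j$. Since also $\varphi\ge\varphi'$ and $\varphi(y)\ge\max(0,y)$, we obtain
$$q\le w\le\Phi_s,\qquad p\ge e^{-\Phi_s}/K.\tag{3.2}$$

Write $Q_a=Q^\pi(s,a)$ and $Q_O=p^{-1}\sum_{a\in O}\pi_aQ_a$. We call $s$ *misled* if $Q_O<V^*(s)-\Delta$.

**Lemma 3.1 (Drift at One State).** *Condition on the history up to an arrival at $s$, and let $D$ be the resulting increment of $\Phi_s$. Then $|D|\le2\eta K$, and for constants $c_1,C_1>0$,*
$$\mathbb ED\le-c_1pqw+C_1p\,\mathbf 1\{s\text{ is misled}\},\qquad \mathbb ED^2\le C_1pqw.$$

*Proof.* **Step 1. Expansion.** Let $\xi_a$ be the increment of $\theta_a$, and put $\xi_O=\sum_{a\in O}\xi_a=-\sum_j\xi_j$. With $\bar Q=\sum_a\pi_aQ_a$, the update (1.1) gives, for any baseline,
$$\mathbb E\xi_a=\eta\pi_a(Q_a-\bar Q),\qquad\mathbb E\xi_a^2\le\eta^2\pi_a,\qquad\mathbb E\xi_O^2\le\eta^2pq.$$
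The increment of $y_j$ is $\delta_j=\xi_j-\xi_O/|O|$, and $|\delta_j|\le2\eta$. This bounds $|D|$. If $y_j\le0$, then (3.1) gives $\pi_j\le\min(p,q)\le2pq$, so
$$\mathbb E\xi_j^2\le2\eta^2pq,\qquad\mathbb E\delta_j^2\le6\eta^2pq\qquad(y_j\le0).\tag{3.3}$$

Write $D=\Lambda+R$, where the linear term has the two forms
$$\Lambda=\sum_jw_j\xi_j-\frac w{|O|}\xi_O=-\Big(1+\frac w{|O|}\Big)\xi_O-\sum_j(1-w_j)\xi_j.\tag{3.4}$$
The function $\varphi$ is affine on $[-2\eta,\infty)$, and $0\le\varphi''\le\kappa\varphi'$ almost everywhere. Since $e^{2\eta\kappa}\le2$, Taylor's formula and (3.3) give
$$0\le R\le\kappa\sum_{j:\,y_j\le0}w_j\delta_j^2,\qquad\mathbb ER\le6\kappa\eta^2pqw\le\frac{\eta\Delta}{2K}pqw.\tag{3.5}$$

**Step 2. Drift when $s$ is not Misled.** In this case $Q_O\ge Q_j+\Delta$ for every $j$, so
$$\mathbb E\xi_O=\eta p\sum_j\pi_j(Q_O-Q_j)\ge\eta\Delta pq.$$
We claim that $\mathbb E\sum_jw_j\xi_j\le0$. If $q\le\Delta$, then $\bar Q\ge Q_O-q\ge Q_j$, and every term has non-positive mean. If $q>\Delta$, note that $w_j<1$ forces $\pi_j\le pe^{-M}$ by (3.1). Therefore
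$$\mathbb E\sum_jw_j\xi_j=-\mathbb E\xi_O-\sum_j(1-w_j)\mathbb E\xi_j\le-\eta\Delta^2p+\eta Ke^{-M}p\le0.$$
The first form in (3.4) now gives $\mathbb E\Lambda\le-\eta\Delta pqw/K$. Together with (3.5), this proves the drift bound with $c_1=\eta\Delta/(2K)$.

**Step 3. Bounds Valid for Every Policy.** Only indices with $y_j<0$ contribute to the last sum in (3.4). They satisfy $|\mathbb E\xi_j|\le\eta\pi_j\le\eta p$, and also $|\mathbb E\xi_O|\le\eta p$. Since $w\le K$, we get $\mathbb ED+c_1pqw\le Cp$, which covers the misled case.

If $w\ge1$, the second form in (3.4) and the bounds (3.3) give $\mathbb E\Lambda^2\le Cpq\le Cpqw$. If $w<1$, every $y_j$ is negative, and $\Lambda^2\le w\sum_jw_j\delta_j^2$ gives the same bound. Finally, $R$ is bounded and non-negative, so $\mathbb ER^2\le C\,\mathbb ER\le Cpqw$. ∎

We next charge the positive drift to later layers. Let $s_{t,k}$ be the $k$-th state of episode $t$, and define
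$$Z_h:=\sum_{t\ge0}\sum_{k\ge h}q_t(s_{t,k})^2,\qquad Z_{H+1}:=0.$$

**Proposition 3.2 (One Exponential per Layer).** *There is $C$ such that, for every $z\ge1$, with probability at least $1-Ce^{-z}$,*
$$\sum_{t\ge0}g_t^2\le\exp_{h-1}\big(C(z+Z_h)\big)\qquad\text{for all }1\le h\le H+1.$$

*Proof.* **Step 1. Compensation by Later States.** Fix $s\in\mathcal S_h$ and condition as in Lemma 3.1. Let $W=\sum_{k>h}q(s_k)^2\in[0,H]$. If $s$ is misled, then (2.2) and Cauchy–Schwarz give
$$\Delta<V^*(s)-Q_O\le\mathbb E\Big[\sum_{k>h}q(s_k)\,\Big|\,a_h\in O\Big]\le\big(H\,\mathbb E[W\mid a_h\in O]\big)^{1/2}.$$
Thus $p\,\mathbf 1\{s\text{ is misled}\}\le H\Delta^{-2}\,\mathbb EW$ in all cases.

Put $\lambda=2C_1H/\Delta^2$. The bounded variable $X=D-\lambda W$ satisfies
$$\mathbb EX\le-c_1pqw-\tfrac\lambda2\mathbb EW,\qquad\mathbb EX^2\le C(pqw+\mathbb EW).$$
By (2.1) and $w\ge q$, there are constants $\gamma,c_2>0$ with $\mathbb Ee^{\gamma X}\le e^{-c_2pq^2}$.

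**Step 2. The Recursion.** Let $\chi_u$ indicate that episode $u$ visits $s$. By Step 1,
$$\exp\Big(\gamma\Phi_s(\theta_t)+\sum_{u<t}\chi_u\big(c_2p_uq_u^2-\gamma\lambda W_u\big)\Big)$$
is a supermartingale. Moreover $\sum_u\chi_uW_u\le Z_{h+1}$. Ville's inequality shows that, with probability at least $1-e^{-z}$,
$$\sup_t\Phi_s(\theta_t)+\sum_u\chi_up_uq_u^2\le C(z+Z_{h+1}).$$
On this event, the lower bound on $p$ in (3.2) gives $\sum_u\chi_uq_u^2\le e^{C(z+Z_{h+1})}$.

Take a union bound over all states, and sum within each layer. We obtain $z+Z_h\le e^{C(z+Z_{h+1})}$ for all $h$. Choose $C'\ge2H^2$ with $C+\log C'\le C'$. Then $v_h:=C'(z+Z_h)$ satisfies $v_h\le e^{v_{h+1}}$.

**Step 3. Return to the Suboptimality.** Let $W'_t=\sum_{k\ge1}q_t(s_{t,k})^2$, and let $\mathbb E_t$ condition on the episodes before $t$. By (2.2), $g_t^2\le H\,\mathbb E_tW'_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
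$$\mathbb E_te^{-W'_t/H}\le e^{-g_t^2/(2H^2)}.$$
By Ville's inequality, outside a further event of probability $e^{-z}$,
$$\sum_tg_t^2\le2HZ_1+2H^2z\le v_1\le\exp_{h-1}(v_h).\qquad∎$$

*Proof of Theorem 2.* **Step 1. Tail and Regret.** For large $x$, apply Proposition 3.2 with $h=H+1$ and $z=L_H(x)/C$. Then $e^{-z}=L_{H-1}(x)^{-1/C}$, which proves the tail bound. Bounded $x$ is covered by enlarging the constant. The regret bound follows because, by Cauchy–Schwarz,
$$\mathrm{Reg}_T/T\le T^{-1/4}+\mathbb P\Big(\sum_tg_t^2>\sqrt T\Big).\tag{3.6}$$

**Step 2. Last Iterate.** Suppose that optimal actions are unique. Let $\mathcal S^*$ be the set of states that the optimal policy $\pi^*$ visits with positive probability, and put $q^*=\max_{s\in\mathcal S^*}q(s)$.

The probability that $\pi$ takes some suboptimal action is $1-\mathbb E^{\pi^*}\prod_h(1-q(s_h))$, which lies in $[cq^*,Hq^*]$. The suboptimality $g$ is at least $2\Delta$ times this probability, by (2.2). It is at most this probability, by coupling $\pi$ with $\pi^*$. Hence $g\asymp q^*$. The same coupling shows that no state of $\mathcal S^*$ is misled when $q^*\le\Delta/H$.

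Define
$$\Psi:=\min\Big(\sum_{s\in\mathcal S^*}\Phi_s,\ \frac\Delta H\Big).$$
When $\Psi<\Delta/H$, (3.2) gives $q^*<\Delta/H$, so the sum has non-positive drift by Lemma 3.1. Otherwise $\Psi$ cannot increase. Thus $\Psi_t$ is a supermartingale.

By (3.2), $\Psi\ge cg$. We also have $\Psi\le Cg^\kappa$. For $q^*\le1/2$ this follows from $e^{y_j}=\pi_j/p\le2q^*$ and $\varphi(y)\le Ce^{\kappa y}$, and for $q^*>1/2$ it follows from $g\ge c$.

Let $\tau$ be the first time that $g_t\le T^{-1/4}$. If $\sum_tg_t^2\le\sqrt T$, then $\tau<T$. Optional stopping gives
$$\mathbb Eg_T\le\mathbb P(\tau\ge T)+C\,\mathbb E[\Psi_\tau;\tau<T]\le\mathbb P\Big(\sum_tg_t^2>\sqrt T\Big)+CT^{-\kappa/4}.\tag{3.7}$$
The tail bound completes the proof. ∎

## 4 The Exact Rate on the Chain

Throughout this section, $H\ge2$ and $1>r_1>\dots>r_H>0$. The function $\psi$ in (1.2) is strictly convex and tends to infinity, with $\psi(0)=0>\psi'(0)$. It therefore has a unique positive zero $\vartheta$. It is negative on $(0,\vartheta)$, and $\psi'(\vartheta)>0$.

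**Theorem 3.** *For every $\eta>0$ there are $c,C>0$ such that, for all $T\ge1$, each of*
$$\mathbb Eg_T,\qquad\frac{\mathrm{Reg}_T}T,\qquad\mathbb P\Big(g_t\ge\frac{1-r_1}2\text{ for all }t\le T\Big)$$
*lies between $c\,L_{H-1}(T)^{-\vartheta}$ and $C\,L_{H-1}(T)^{-\vartheta}$.*

We first study the last state, indexed by its own visits. Write $r=r_H$. Its log-odds form a $\mathcal G$-measurable Markov chain $(x_k)$ with $x_0=0$ and
$$x_{k+1}=\begin{cases}x_k+2\eta q_k&\text{with probability }p_k,\\ x_k-2\eta rp_k&\text{with probability }q_k,\end{cases}$$
where $p_k=1-q_k=1/(1+e^{-x_k})$. Let $U_k$ be the number of successes in the first $k$ visits.

**Lemma 4.1 (Polynomial Trapping).** *For all integers $n\ge2$:*

i) *(Upper bound) $\mathbb P(\sum_kq_k^2>n)\le Cn^{-\vartheta}$.*

ii) *(Lower bound) For each $\varepsilon>0$ there are $D_0,c>0$, independent of $n$, such that*
$$\mathbb P(U_k\le\varepsilon k+D_0\text{ for all }k\le n)\ge cn^{-\vartheta}.$$

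*Proof.* **Step 1. A Supermartingale at the Critical Exponent.** Let $\mathcal Lf$ denote the expected one-step increment of $f$, and put $f_\lambda(x)=e^{-\lambda x}$. Then
$$\frac{\mathcal Lf_\lambda}{f_\lambda}=p(e^{-2\eta\lambda q}-1)+q(e^{2\eta\lambda rp}-1).$$
For fixed $\lambda>0$, this is at most $Cpq$, and it equals $p\psi(\lambda)+O(p^2)$ as $p\to0$. Fix $\nu=\min\big(\frac12,\frac\vartheta2,\frac{1-r}{4\eta}\big)$. By (2.1),
$$\mathcal Lf_\nu\le-\eta\nu(1-r)\,pq\,f_\nu\quad\text{on }\mathbb R.\tag{4.1}$$

Since $\psi(\vartheta)=0>\psi(\vartheta-\nu)$, there is $x_*$ such that, for $x\le-x_*$,
$$\mathcal L(f_\vartheta+f_{\vartheta-\nu})\le pf_\vartheta\,(Ce^x-ce^{\nu x})\le0.$$
For $x>-x_*$, the left side is at most $Cpqf_\nu$, because $\vartheta-\nu\ge\nu$. By (4.1), $f_\vartheta+f_{\vartheta-\nu}+Bf_\nu$ is therefore a supermartingale along $(x_k)$ for large $B$. Consequently
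$$\mathbb P(x_k\le-j\text{ for some }k)\le Ce^{-\vartheta j}\qquad(j\ge0).\tag{4.2}$$

**Step 2. Occupation of Each Scale.** Define
$$A_0=\sum_kq_k^2\,\mathbf 1\{x_k>-1\},\qquad A_j=\#\{k:-j-1<x_k\le-j\}\quad(j\ge1).$$
Summing (4.1) from an initial point $x$ gives $\mathbb E_x\sum_kp_kq_ke^{-\nu x_k}\le Ce^{-\nu x}$. In band $j\ge1$ we have $pq\ge ce^{-j}$, and in band 0 we have $q^2\le4pqe^{-\nu x}$. Hence $\mathbb E_xA_j\le m_j:=Ce^j$ for $x$ in band $j$. The strong Markov property extends this to every $x$.

We now use Khas'minskii's argument. From any starting point, the sum defining $A_j$ exceeds $2m_j$ with probability at most $1/2$. When it first does so, it is at most $2m_j+1$. Restarting at such times gives $\mathbb P_x(A_j>i(2m_j+1))\le2^{-i}$ for integers $i\ge0$. The band must first be reached, so (4.2) yields
$$\mathbb P(A_j>v)\le Ce^{-\vartheta j}\exp(-cve^{-j})\qquad(v\ge0).$$

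Take $\ell=\lceil\log n\rceil$ and $v_j=\frac n3e^{-(\ell-j)/2}$ for $0\le j<\ell$. These thresholds sum to less than $n$. A union bound, with (4.2) at level $\ell$, gives
$$\mathbb P\Big(\sum_kq_k^2>n\Big)\le Ce^{-\vartheta\ell}\Big(1+\sum_{i\ge1}e^{\vartheta i}\exp(-ce^{i/2})\Big)\le Cn^{-\vartheta}.$$
This proves i).

**Step 3. The Tilted Dynamics.** Put $\zeta=2\eta\vartheta$, so that $1-e^{-\zeta}=\zeta r$. Let $\mathbb Q$ be the law with the same two increments but success probability $e^{-\zeta}p_k$. Under $\mathbb Q$, the mean increment is
$$2\eta p\big(e^{-\zeta}-r-(1-r)e^{-\zeta}p\big)\le-\psi'(\vartheta)\,p,$$
and the second moment is at most $8\eta^2p$. By (2.1), for some $\gamma\in(0,1]$,
$$\mathbb E_{\mathbb Q}[e^{\gamma x_{k+1}}\mid x_k]\le e^{\gamma x_k}(1-cp_k).$$
It follows that, $\mathbb Q$-almost surely, $\sup_kx_k<\infty$ and $\sum_kp_k^2\le\sum_kp_ke^{\gamma x_k}<\infty$. In particular $p_k\to0$, so $U_k/k\to0$ by the martingale strong law. Choose $D_0$ so that, with $\mathbb Q$-probability at least $3/4$, for all $k$,
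$$x_k\le D_0,\qquad\sum_{i<k}p_i^2\le D_0,\qquad U_k\le\varepsilon k+D_0.\tag{4.3}$$

At any step, $e^{-x}$ increases by at most $e^{-x}(e^{2\eta p}-1)\le Cpe^{-x}\le C$. Thus $x_n\ge-\log(Cn)$ on every path.

**Step 4. The Likelihood Ratio.** Let $E_n$ be the event that (4.3) holds for $k\le n$. A success contributes $\zeta\ge\vartheta(x_{k+1}-x_k)$ to $\log(d\mathbb P/d\mathbb Q)$. On $E_n$, the probabilities $p_k$ are bounded away from 1, so a stop contributes
$$\log\frac{1-p_k}{1-e^{-\zeta}p_k}\ge-(1-e^{-\zeta})p_k-Cp_k^2=\vartheta(x_{k+1}-x_k)-Cp_k^2.$$
The likelihood ratio of the first $n$ steps is therefore at least $e^{\vartheta x_n-CD_0}\ge cn^{-\vartheta}$ on $E_n$. Since $\mathbb Q(E_n)\ge3/4$, part ii) follows. ∎

The next proposition shows that, while successes remain rare, the earlier states allow very few visits to the last one. We allow varying learning rates for use in Section 6. Put $d=\min_{h<H}(r_h-r_{h+1})$ and $\varepsilon=d/8$.

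**Proposition 4.2 (Amplification).** *For each $D>0$ there are $A,C_0\ge1$, depending only on $D$, $\eta$ and the chain, with the following property. Let the rates $\eta_t\in(0,\eta]$ be deterministic, and suppose that $x_h(0)\le-A$ for all $h<H$. Set*
$$\sigma:=\inf\{t:N_{H+1}(t)>\varepsilon N_H(t)+D\},\qquad\Gamma_T:=\sum_{t<T}\eta_t.$$
*Then for each $T\ge1$, conditionally on $\mathcal G$, with probability at least $1/2$,*
$$x_1(t)\le0\ \text{ for all }t<\sigma,\qquad N_H(T\wedge\sigma)\le C_0L_{H-1}(\Gamma_T).$$

*Proof.* All probabilities and expectations are conditional on $\mathcal G$. Take $d_h=d$, and let $\sigma'$ be the first time that $Y_h>y$ for some $h<H$. By Lemma 2.1i), we can fix $y\ge1$ so that $\mathbb P(\sigma'<\infty)\le1/4$. Put $A=y+2D$.

We claim that
$$x_h(t)\le-\tfrac d4N_{h+1}(t)\qquad(h<H,\ t<\sigma\wedge\sigma').\tag{4.4}$$
If this holds before time $t$, then $q_h(u)\ge1/2$ for $u<t$. Since $N_H\le N_{h+1}$, (2.4) gives
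$$x_h(t)\le-A+y-\tfrac d2N_{h+1}(t)+2\varepsilon N_{h+1}(t)+2D,$$
which proves (4.4) by induction.

Let $\tau=T\wedge\sigma\wedge\sigma'$. Since $p_h\le e^{x_h}$, Lemma 2.1ii) applies with $B=1$ and $\alpha=\min(d/4,1/\eta)$. It gives
$$\mathbb EN_{h+1}(\tau)\le C\log\big(2+\mathbb EN_h(\tau)\big).$$
Starting from $N_1(\tau)\le\Gamma_T$, we obtain $\mathbb EN_H(\tau)\le CL_{H-1}(\Gamma_T)$. By Markov's inequality, $N_H(\tau)$ is at most four times this bound with probability at least $3/4$. Intersecting with $\{\sigma'=\infty\}$ finishes the proof. ∎

*Proof of Theorem 3.* Up to a constant, the third quantity is bounded by each of the first two. It suffices to bound those two above and the third below.

**Step 1. Upper Bound.** By Lemma 4.1i), $\mathbb P(Z_H>n)\le Cn^{-\vartheta}$. Proposition 3.2, with $h=H$ and $z=n$, then gives
$$\mathbb P\Big(\sum_tg_t^2>\exp_{H-1}(Cn)\Big)\le Cn^{-\vartheta}.$$
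Hence $\mathbb P(\sum_tg_t^2>x)\le CL_{H-1}(x)^{-\vartheta}$. Optimal actions are unique, so both (3.6) and (3.7) apply. Since $H\ge2$, their polynomial terms are negligible and $L_{H-1}(\sqrt T)\asymp L_{H-1}(T)$.

**Step 2. Preparation of the Earlier States.** Take $D_0$ from Lemma 4.1ii), put $D=\eta D_0$, and take $A,C_0$ from Proposition 4.2.

An episode that stops at $h$ leaves all later states unchanged. While $x_h>-A$, it lowers $x_h$ by at least $2\eta r_h/(1+e^A)$. Prescribe episodes that stop at $H-1$ until $x_{H-1}\le-A$, then do the same at $H-2$, and so on down to 1. This fixed finite sequence has positive probability and never visits $H$. We restart time at its end.

**Step 3. Lower Bound.** Choose $n=2+\lceil C_0L_{H-1}(\eta T)/\eta\rceil$. The event in Lemma 4.1ii) belongs to $\mathcal G$. Its intersection with the event in Proposition 4.2 thus has probability at least $cn^{-\vartheta}$.

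On this intersection, $H$ has been visited at most $n$ times by time $T\wedge\sigma$. Hence $N_{H+1}\le\varepsilon N_H+D$ at that time, which forces $\sigma>T$. It follows that $p_1\le1/2$ up to time $T$. During the preparation, $p_H=1/2$. In both periods the success probability is at most $1/2$, so the value is at most $(1+r_1)/2$. ∎

**Remark 4.3.** For $H=2$, the event in Step 3 contains only $O(\log T)$ visits to state 2 in $T$ episodes. By a binomial Chernoff bound, the probability that this happens while $p_1\ge T^{-1/2}$ throughout is at most $e^{-c\sqrt T}$ for large $T$. Thus $\mathbb P(\inf_tp_1(t)<T^{-1/2})\ge c(\log T)^{-\vartheta}$ for large $T$, and every negative moment of $\inf_tp_1(t)$ is infinite.

## 5 Typical Runs at Long Horizons

The delay in Theorem 3 begins with a rare event. A stretch of states without rewards can instead supply the initial delay with high probability.

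**Theorem 4.** *Let $H\ge100$ and $k=\lfloor H/3\rfloor$. Consider the chain with $r_h=2^{-h}/100$ for $h\le k$ and $r_h=0$ for $h>k$. For any learning rates $\eta_t\in[0,1]$ determined by the preceding episodes,*
$$\mathbb P\big(g_t\ge0.99\text{ for all }t\le\exp_k(1)\big)\ge0.99.$$

*Proof.* **Step 1. Control of the Logits.** Take $\eta=1$ in Lemma 2.1, and $d_h=r_h/2$ for $h\le k$. Let $\sigma$ be the first time that $N_{H+1}>1/10$. Let $\sigma'$ be the first time that $Y_h>1$ for some $h\le k$. Then
$$\mathbb P(\sigma'<\infty)\le\sum_{h\le k}e^{-1/(8r_h)}<10^{-10}.$$
For $h\le k$ and $t<\sigma\wedge\sigma'$, (2.4) gives $x_h(t)\le6/5$, and hence $q_h(t)\ge1/5$. Inserting this into (2.4) again yields
$$p_h(t)\le4\exp\big(-r_hN_{h+1}(t)/10\big).\tag{5.1}$$

For $h>k$, only successes change $x_h$. Before $\sigma$ we therefore have $x_h\le1/5$ and $p_h\le0.55$. The value is then at most $r_1+0.55^{H-k}<0.01$. It remains to show that $\mathbb P(\sigma\le T)\le0.01$ for $T=\lfloor\exp_k(1)\rfloor$.

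**Step 2. Counting Visits.** Put $\tau=T\wedge\sigma\wedge\sigma'$ and $m_h=2^{-h}\,\mathbb EN_h(\tau)/100$. By (5.1) and Lemma 2.1ii),
$$m_{h+1}\le5\log(1+m_h)\qquad(h\le k).$$
For $v\ge1$ we have $5\log(1+25e^v)\le25v$. Starting from $m_1\le25\exp_k(1)$, induction gives $m_{k+1}\le25$. Thus $\mathbb EN_{k+1}(\tau)\le5000\cdot2^k$. Since $H-k\ge2k$,
$$\mathbb EN_{H+1}(\tau)\le0.55^{H-k}\,\mathbb EN_{k+1}(\tau)\le5000\cdot0.605^k.$$
By Markov's inequality and $k\ge33$,
$$\mathbb P(\sigma\le T)\le10^{-10}+5\cdot10^4\cdot0.605^k<0.01.\qquad∎$$

## 6 Extension to Baselines and Decaying Learning Rates

Baselines and decaying learning rates are two standard ways of reducing gradient noise. The first part below shows that the number of logarithms in Theorem 2 is optimal for every baseline it covers.

**Theorem 5.** *Let $H\ge2$ and $1>r_1>\dots>r_H>0$.*

a) *[Baselines] Replace the final reward of the chain by a Bernoulli reward with mean $m\in(r_1,1)$. For every constant $\eta>0$ and every baseline in $[0,1]$,*
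$$\min\big(\mathbb Eg_T,\ \mathrm{Reg}_T/T\big)\ge c\,L_{H-1}(T)^{-C}.$$

b) *[Decaying rates] On the deterministic chain, with zero baseline, let $\eta_t=\eta(t+1)^{-\beta}$ for some $\beta\in(0,1]$. Then*
$$\min\big(\mathbb Eg_T,\ \mathrm{Reg}_T/T\big)\ge\exp\big(-C\,L_{H-1}(T)^C\big).$$
*For $H\ge3$, the right side is $T^{-o(1)}$.*

*Proof.* **Step 1. Baselines.** Let $\mathbb P_0$ be the law when the final reward is always zero, with the baseline kept as the same function of the history. Under $\mathbb P_0$, repeat the construction of Section 2 for every $h\le H$. Take $d_h=r_h-r_{h+1}$, where $r_{H+1}=0$, and replace $\tilde G$ by $G-b_{t,h}$.

The term $2N_{H+1}$ disappears from (2.4). The baseline does not change the mean increment of $Y_h$, and $|2(G-b_{t,h})+d_hI_{h+1}|\le2$ on visits to $h$. The unconditional proof of Lemma 2.1 therefore applies for all $h\le H$, with $r_h^2$ replaced by 1 in part i).

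Fix $y$ so that, with probability at least $3/4$, no $Y_h$ ever exceeds $y$. Until one does, (2.4) gives first $x_h\le y$, and then
$$x_h\le y-\frac{d_h}{1+e^y}N_{h+1}.$$
Apply Lemma 2.1ii) at all $H$ states, followed by Markov's inequality. With $\mathbb P_0$-probability at least $1/2$, we have $x_1(t)\le y$ for all $t\le T$, and the final reward is sampled at most $CL_H(T)$ times in the first $T$ episodes.

In the Bernoulli chain, each such history has at least $(1-m)^{CL_H(T)}$ times its $\mathbb P_0$-probability. Along it, $g_t\ge(m-r_1)/(1+e^y)$ for all $t\le T$. This proves a).

**Step 2. Decaying Rates: Entering the Trap.** Take $A,C_0$ from Proposition 4.2 with $D=1$. Put $n=C_0L_{H-1}(\Gamma_T)$, and define $\ell$ by $e^\ell=4e^2(n+\eta)$.

Prescribe episodes that stop at $H$ until $x_H\le-\ell$. Each increases $e^{-x_H}$ by at least $2\eta_tr_Hq_H\ge\eta_tr_H$, so this phase uses total step size at most $Cn$. Then prescribe stops at $H-1,\dots,1$, as in the proof of Theorem 3, until these logits are all at most $-A$.

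Always $|x_h(t)|\le2\Gamma_t$. Each of these later phases, if it begins at time $t$, therefore uses total step size at most $C(1+\Gamma_t)$. The preparation ends at a deterministic time $t_0$ with $\Gamma_{t_0}\le Cn$. Each prescribed episode has probability at least $e^{-Cn}$, so the preparation has probability at least $e^{-Cnt_0}$.

If $\beta<1$, then $n\le CL_{H-1}(T)$ and $t_0\le Cn^{1/(1-\beta)}$. If $\beta=1$, then $n\le CL_H(T)$ and $t_0\le e^{Cn}$. In both cases,
$$nt_0\le CL_{H-1}(T)^C.$$

**Step 3. Decaying Rates: Remaining in the Trap.** Restart time at $t_0$. The next $T$ learning rates sum to at most $\Gamma_T$. Let $\sigma_0\le\sigma$ be the first time that $N_{H+1}>1$, and let $\tau_n$ be the first time that $N_H>n$.

Before $\sigma_0$, (2.3) gives $p_H\le e^{2-\ell}$. Therefore
$$\mathbb EN_{H+1}(T\wedge\sigma_0\wedge\tau_n)\le e^{2-\ell}(n+\eta)=\tfrac14,$$
and $\sigma_0>T\wedge\tau_n$ with probability at least $3/4$. On the event of Proposition 4.2, we have $\tau_n>T\wedge\sigma_0$. Both events hold with probability at least $1/4$, and together they imply $\sigma\ge\sigma_0>T$.

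On this intersection $p_1\le1/2$ up to time $T$, while $p_H\le1/2$ during the preparation. Hence $g_t\ge(1-r_1)/2$ throughout, and multiplying by the probability in Step 2 proves b). ∎
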